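\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\begin{document}

\title{The First Lee--Yang Zero and the Reach of the Interpolation Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interpolation method approximates a partition function by using a region free of its
complex zeros. We determine exactly, for every finite graph, the largest strip of complex
external fields which is zero-free for all spin systems with strictly positive pair
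interactions of a given strength. Its half-width is the first Lee--Yang zero of the
ferromagnetic Ising model of the same strength on the same graph. The number of spins, the
signs of the interactions, the real parts of the fields and the degrees are arbitrary.
More precisely, up to that zero, the characteristic function of every sum of
$[-1,1]$-valued single-node observables is at least as large in modulus as that of the
Ising magnetization. The boundary influence inequality of Ding, Song and Sun and the
monotonicity of the first zero, due to Camia, Jiang and Newman, are special cases.

As an application, fix any family of bounded degree graphs, amenable or not, and consider
all such systems of strength at most $\beta$ on it. We show that the edge interpolation,
suitably normalized, is uniformly zero-free for this class if and only if Strong Spatial
Mixing holds for the class at some larger strength, and if and only if the Ising
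susceptibility at $\beta$ is bounded on the family.
\end{abstract}

\section{Introduction}

Two methods account for most deterministic algorithms which approximate partition functions
on graphs. One rests on the decay of correlations, usually in the form of Strong Spatial
Mixing (SSM). The other is the interpolation method of Barvinok~\cite{Bar}, which rests on
the absence of complex zeros and runs in polynomial time on bounded degree graphs by the
work of Patel and Regts~\cite{PR}. Gamarnik~\cite{Gam} asked how far the interpolation
method can ultimately be taken, and how its limit compares with that of correlation decay.
He worked with decorated graphs, in which every node carries its own weight vector and
every edge its own interaction matrix. He proved that the success of interpolation on a
self-reducible class forces an asymptotic form of SSM, and Regts~\cite{Reg} later obtained
exponential SSM on bounded degree graphs. These theorems say where interpolation must fail.
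They do not say where it succeeds.

Sufficient conditions for zero-freeness are numerous. Many are stated in terms of the
largest degree, or come from the contraction of a tree recursion~\cite{Bar,BB,LSS}. Such
conditions ignore the cycles of the graph, and on a given graph they are in general not
sharp. Other conditions are themselves mixing properties. On lattices this is the theory of
Dobrushin and Shlosman~\cite{DS}. On bounded degree graphs, Peters, Regts and
Reppekus~\cite{PRR} derive zero-freeness of the hard-core model from mixing on self-avoiding
walk trees, and Shao and Shi~\cite{SS26} derive it for Potts and Holant models from coupling
independence. These results give some neighborhood of the real parameters, but they do not
locate the nearest zero.

In this paper we locate it. We measure the strength of a positive matrix by its largest
cross-ratio, scaled so that an Ising edge with coupling $J$ has strength $|J|$. Fix a graph
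and a bound on the strength of each edge. Our main result, Theorem~\ref{thm:main}, says that
as the external fields move away from the real axis, no decoration of the graph acquires a
zero before the zero-field Ising ferromagnet does. The statement is exact on every finite
graph, and it allows a different strip at each node. The systems covered need not have the
Lee--Yang property, nor any monotonicity or symmetry. As far as we know, the result is new
even for the ferromagnetic Ising model with fields of both signs, where the theorem of Lee
and Yang~\cite{LY} does not apply. It gives the Ising model a role among pair interactions
similar to that of the hard-core model among repulsive lattice gases in the work of Scott
and Sokal~\cite{SS05}.

Two earlier theorems are closest to ours. Ding, Song and Sun~\cite{DSS} proved that in the
ferromagnetic Ising model the influence of a boundary is largest when the external field
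vanishes; see~\cite{ABBD,Ho} for other even ferromagnets. This is the first order term of
our comparison at small imaginary fields (Corollary~\ref{cor:influence}). Camia, Jiang and
Newman~\cite{CJN} proved that the first Lee--Yang zero moves towards the origin when
ferromagnetic couplings increase. This is our theorem for decorations which are themselves
zero-field ferromagnets.

Our second result, Theorem~\ref{thm:equiv}, answers Gamarnik's question for decorations of
bounded strength. On every family of bounded degree graphs, zero-free interpolation for all
such decorations and SSM for all such decorations have the same threshold. It is the point
at which the Ising susceptibility of the family becomes unbounded. No amenability and no
rate of decay are assumed. For subgraphs of $\mathbb{Z}^2$ the condition reads
$\tanh\beta<\sqrt2-1\approx0.414$. For comparison, the recent algorithm of Li and
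Yang~\cite{LiYang} for positive interactions requires $\tanh\beta$ to be below the inverse
connective constant, which there is about $0.379$. We stress that the equivalence concerns
the whole class of decorations and excludes hard constraints. It does not decide whether SSM
of one fixed model implies its zero-freeness, a question raised for the hard-core model
in~\cite{PRR}.

The proof of the main result is an induction in which an edge is compared with a deleted
edge and a stronger one, the field at an endpoint being chosen anew after the deletion. For
real Ising fields this scheme is due to~\cite{DSS}. Two further ingredients are needed for
complex fields. First, deleting an edge is paid for by an additional imaginary field, and a
planar construction shows that the Ising model pays the most. Second, contracting an edge
may carry the Ising model past its first zero, where the induction hypothesis says nothing.
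We therefore strengthen the edge only until the imaginary field available at one endpoint is
used up, and we induct also on the number of nodes which carry an imaginary field.

The paper is organized as follows. Section~\ref{sec:model} introduces the model and
Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} contains preliminary
facts, and the two theorems are proved in Sections~\ref{sec:proof}
and~\ref{sec:proof-equiv}.

We end with some notation. We write $[K]=\{1,\ldots,K\}$. Graphs $G=(V,E)$ are finite and
simple, and $G[U]$ is the subgraph induced by $U$. The set of nodes at distance exactly $R$
from $S\subset V$ is $\partial B(S,R)$. Inequalities between vectors are coordinatewise,
$e_v$ is a coordinate vector, and $\one$ is a vector or matrix of ones. A \emph{sector of
opening} $\alpha\in[0,\pi]$ is a set
$\{re^{i\psi}:r\ge0,\ \psi_0\le\psi\le\psi_0+\alpha\}$. The principal argument is $\Arg$,
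and the angle between non-zero numbers $z,z'$ is $|\Arg(z/z')|$.

\section{Decorated graphs and the interpolation method}\label{sec:model}

A \emph{decoration} of $G=(V,E)$ consists of a non-zero vector $a^v\in[0,\infty)^K$ for each
node and a $K\times K$ matrix $A^{uv}$ with strictly positive entries for each edge. The
matrices need not be symmetric, and $A^{vu}$ is the transpose of $A^{uv}$. The partition
function is
\begin{align}\label{eq:Z}
Z(G)=\sum_{\phi:V\to[K]}\ \prod_{v\in V}a^v_{\phi(v)}\prod_{uv\in E}A^{uv}_{\phi(u),\phi(v)},
\end{align}
and the Gibbs measure $\mu$ gives $\phi$ a probability proportional to its term in this sum.
We prescribe the color of a node by replacing its weight vector with an indicator vector.

A positive matrix $A$ has \emph{strength at most} $J$ if
\begin{align}\label{eq:strength}
A_{x,y}A_{x',y'}\le e^{4J}A_{x,y'}A_{x',y}\qquad\text{for all }x,x',y,y'.
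\end{align}
Equivalently, its Birkhoff contraction coefficient is at most $\tanh J$. Strength is
unchanged by rescaling rows and columns, and it is subadditive under entrywise products.
Given $J=(J_e)\in(0,\infty)^E$, a decoration has strength at most $J$ if each $A^e$ has
strength at most $J_e$. When all $J_e$ equal $\beta$ we write $\beta$ for $J$. Node weights
are unrestricted, so the class of decorations of strength at most $J$ is closed under
prescribing colors.

\subsection{Examples}

\subsubsection*{Bounded pair interactions}
If $A_{x,y}=\exp(H(x,y))$ with $|H|\le\beta$, then $A$ has strength at most $\beta$. This
covers the Potts model with diagonal entries $e^{\pm2\beta}$ and other entries $1$, with
arbitrary lists and color weights. It also covers Ising spin glasses with couplings in
$[-\beta,\beta]$ and arbitrary fields.

\subsubsection*{The Ising ferromagnet}
Let $\langle\cdot\rangle_{J,h}$ be the expectation for the measure on $\{-1,1\}^V$
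proportional to $\exp(\sum_{uv}J_{uv}\sigma_u\sigma_v+h\sum_v\sigma_v)$. We omit $h$ when it
is zero. For $\theta\in\R^V$ let
\begin{align*}
\Psi_{G,J}(\theta)=\Big\langle\exp\Big(i\sum_v\theta_v\sigma_v\Big)\Big\rangle_J .
\end{align*}
This function is real and even. The \emph{first region}, a name we take from~\cite{Wat}, is
\begin{align*}
\cR(G,J)=\{\theta\in[0,\infty)^V:\ \Psi_{G,J}(\theta')>0\text{ for all }0\le\theta'\le\theta\}.
\end{align*}
Since $\Psi_{G,J}(se_v)=\cos s$, its points satisfy $\theta_v<\pi/2$ for all $v$. The
\emph{first Lee--Yang zero} $\theta^*(G,J)$ is the smallest $s>0$ with
$\Psi_{G,J}(s\one)=0$. By Lemma~\ref{lem:region} below, $s\one\in\cR(G,J)$ exactly when
$0\le s<\theta^*(G,J)$. In particular $\theta^*\le\pi/2$. The \emph{susceptibility} is
$\chi(G,\beta)=\max_v\sum_u\langle\sigma_u\sigma_v\rangle_\beta$.

\subsection{Interpolation method}

Let $Z(G(z))$ be the polynomial obtained from~\eqref{eq:Z} by replacing each edge matrix $A$
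with $A(z)=\one+z(A-\one)$. This is the Type II interpolation of~\cite{Gam}. Its value at
$0$ is a product over nodes and its value at $1$ is $Z(G)$. We call a decoration
\emph{normalized} if the first row and the first column of each edge matrix consist of ones.
Any decoration is normalized by passing to $A_{x,y}A_{1,1}/(A_{x,1}A_{1,y})$ and moving the
removed factors into the node weights. This changes neither $Z(G)$, nor $\mu$, nor the
strength.

Fix $K$, a degree bound and $r>0$. If $Z(G(z))\ne0$ whenever $z$ is at distance less than
$r$ from $[0,1]$, then $O(\log(|V|/\epsilon))$ Taylor coefficients of $\log Z(G(z))$ at $0$
determine $Z(G)$ within a factor $1\pm\epsilon$~\cite[Section 2.2]{Bar}. These coefficients
are sums over connected subgraphs of logarithmic size, and the technique of~\cite{PR}
computes them in polynomial time. The result is a deterministic fully polynomial time
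approximation scheme (FPTAS).

\section{Absence of zeros and Strong Spatial Mixing. Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $G=(V,E)$ be a graph, $J\in(0,\infty)^E$ and $\theta\in\cR(G,J)$. For every $K$, every
decoration of $G$ of strength at most $J$, and all functions $f_v:[K]\to[-1,1]$,
\begin{align}\label{eq:main}
\Big|\E_\mu\exp\Big(i\sum_{v\in V}\theta_vf_v(\phi(v))\Big)\Big|\ \ge\ \Psi_{G,J}(\theta)\ >\ 0 .
\end{align}
In particular, $Z(G)$ remains non-zero when each weight $a^v_x$ is multiplied by
$e^{h_{v,x}}$, for any complex numbers with $|\im h_{v,x}|<\theta^*(G,J)$.
\end{theorem}

The Ising ferromagnet gives equality in~\eqref{eq:main}. If $\theta\ge0$ lies outside
$\cR(G,J)$, then $\Psi_{G,J}$ vanishes at some $0\le\theta'\le\theta$, so the left-hand side
of~\eqref{eq:main} vanishes for suitable $f_v$. Thus the region cannot be enlarged on any
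graph. The theorem also controls complex perturbations of the edges.

\begin{coro}\label{cor:edges}
Let $G$ have degree at most $\Delta$, where $\Delta\ge1$. Let $\beta>0$,
$0<\epsilon\le\theta^*(G,\beta)/(3\Delta)$ and $\delta=\artanh(\tan^2\epsilon)$.
\begin{enumerate}
\item[(i)] $\theta^*(G,\beta+\delta)\ge\frac23\theta^*(G,\beta)$.
\item[(ii)] For a decoration of strength at most $\beta$, $Z(G)$ remains non-zero when each
entry $A^e_{x,y}$ is multiplied by $1+w^e_{x,y}$, for any complex numbers with
$|w^e_{x,y}|\le\epsilon^3$.
\item[(iii)] For a normalized decoration of strength at most $\beta$, $Z(G(z))\ne0$ whenever
$z$ is within distance $e^{-4\beta}\epsilon^3$ of $[0,1]$.
\end{enumerate}
\end{coro}

\begin{proof}
Write $\theta^*=\theta^*(G,\beta)$ and note that $\epsilon\le\pi/6$.

(i) The average of $e^{\pm i\epsilon(\sigma_u-\sigma_v)}$ is
$\cos^2\epsilon+\sigma_u\sigma_v\sin^2\epsilon$, a positive multiple of
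$e^{\delta\sigma_u\sigma_v}$. Hence for $s\ge0$, $\Psi_{G,\beta+\delta}(s\one)$ is a positive
combination of values $\Psi_{G,\beta}(\theta')$ with $|\theta'_v|\le s+\Delta\epsilon$. By
Theorem~\ref{thm:main}, $\Psi_{G,\beta}$ has no zero in $(-\theta^*,\theta^*)^V$, so it is
positive there.

(ii) Orient the edges. For each edge $e$ leaving $u$, extend the color of $u$ by a sign
$\xi_e$ and multiply its weight by $e^{i\epsilon\xi_e}/(2\cos\epsilon)$. Give $e$ the real
matrix
\begin{align*}
A^e_{x,y}\big(1+\re w^e_{x,y}+\xi_e\cot\epsilon\,\im w^e_{x,y}\big).
\end{align*}
Summing over $\xi_e$ returns $A^e_{x,y}(1+w^e_{x,y})$. The bracket differs from $1$ by at
most $\epsilon^3/\sin\epsilon\le\tan^2\epsilon$, so the new matrix is positive and has
strength at most $\beta+\delta$. The new node weights have arguments of size at most
$\Delta\epsilon\le\theta^*/3$. By (i), Theorem~\ref{thm:main} applies. (Color sets can be
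made equal in size by repeating colors with weight zero.)

(iii) For $t\in[0,1]$ the rows of $A(t)$ are convex combinations of rows of $A$, because $A$
has a row of ones. Inequality~\eqref{eq:strength} is bilinear in the two rows, so $A(t)$ has
strength at most $\beta$. The entries of $A$ lie in $[e^{-4\beta},e^{4\beta}]$, so
$|A(z)_{x,y}/A(t)_{x,y}-1|\le e^{4\beta}|z-t|$. Now apply (ii).
\end{proof}

We use the definition of spatial mixing from~\cite{Gam}, which asks for no rate. For a
decorated graph let
\begin{align*}
\rho_R(G)=\max_{S,\eta,\tau_1,\tau_2}\big|\mu(\phi|_S=\eta\mid\tau_1)-\mu(\phi|_S=\eta\mid\tau_2)\big|,
\end{align*}
where $S\subset V$, $\eta:S\to[K]$, and $\tau_1,\tau_2$ prescribe the colors on
$\partial B(S,R)$. A class of decorated graphs which is closed under prescribing colors
\emph{exhibits SSM} if the supremum of $\rho_R$ over the class tends to zero as
$R\to\infty$. For a family of graphs $\cF$, let $\cF_\beta$ be the class of all decorations
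of strength at most $\beta$ of graphs in $\cF$, with any number of colors.

\begin{theorem}\label{thm:equiv}
Let $\cF$ be a family of graphs of degree at most $\Delta$ and let $\beta>0$. The following
are equivalent.
\begin{enumerate}
\item[(a)] $\inf_{G\in\cF}\theta^*(G,\beta)>0$.
\item[(b)] There is $r>0$ such that $Z(G(z))\ne0$ for every normalized member of $\cF_\beta$
and every $z$ at distance less than $r$ from $[0,1]$.
\item[(c)] $\sup_{G\in\cF}\chi(G,\beta)<\infty$.
\item[(d)] $\cF_{\beta'}$ exhibits SSM for some $\beta'>\beta$.
\end{enumerate}
When they hold, $\rho_R$ decays exponentially in $R$, uniformly on $\cF_\beta$.
\end{theorem}

For the finite subgraphs of $\mathbb{Z}^d$, $d\ge2$, condition (c) holds exactly when $\beta$
is below the critical point $\beta_c(d)$ of the Ising model~\cite{ABF}. So for fixed $K$ and
$\beta<\beta_c(d)$, the interpolation method gives an FPTAS for all decorations of strength
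at most $\beta$, and (b) fails from $\beta_c(d)$ on.

\section{Some preliminary results}\label{sec:prelim}

It is convenient to use the parameters $t_e=\tanh J_e$ and to allow the values $0$ and $1$,
which correspond to deleting and contracting $e$. For $t\in[0,1]^E$ let
\begin{align*}
I(t,\theta)=\sum_{\sigma\in\{-1,1\}^V}\ \prod_{uv\in E}(1+t_{uv}\sigma_u\sigma_v)\prod_{v\in V}e^{i\theta_v\sigma_v},
\end{align*}
so that $\Psi_{G,J}(\theta)=I(t,\theta)/I(t,0)$. Let $I^+_v$ be the part of this sum with
$\sigma_v=1$. Reversing all spins gives
\begin{align}\label{eq:Iplus}
I(t,\theta+\alpha e_v)=2\re\big(e^{i\alpha}I_v^+(t,\theta)\big).
\end{align}
Let $\cR$ be the set of $(t,\theta)\in[0,1]^E\times[0,\infty)^V$ such that $I(t,\theta')>0$
for all $0\le\theta'\le\theta$.

The Lee--Yang theorem~\cite{LY} states that for $t\in[0,1)^E$ the polynomial
$\sum_\sigma\prod_{uv}(1+t_{uv}\sigma_u\sigma_v)\prod_{v:\sigma_v=-1}z_v$ has no zero with
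all $|z_v|<1$. Fix nodes $u\ne w$ and put $z_u=0$. As an affine function of $z_w$, the
polynomial then has a linear coefficient no larger in modulus than its constant term. By
continuity this persists when the other variables lie on the unit circle, and when
$t\in[0,1]^E$. Thus, if $P$ and $Q$ are the parts of $I(t,\theta)$ with
$(\sigma_u,\sigma_w)=(1,1)$ and $(1,-1)$ respectively, then
\begin{align}\label{eq:PQ}
|Q|\le|P|\qquad\text{for all }\theta\in\R^V .
\end{align}

\begin{lemma}\label{lem:region}
On $\cR$ we have $\re I_v^+>0$ and $\im I^+_v\ge0$ for every $v$. If a continuous path in
$[0,1]^E\times[0,\infty)^V$ starts in $\cR$ and leaves it, then it has a first point outside
$\cR$, and $I=0$ at that point.
\end{lemma}

\begin{proof}
Write $\partial_v=\partial/\partial\theta_v$. From $I=2\re(P+Q)$ we obtain
\begin{align*}
\partial_uI\,\partial_wI-I\,\partial_u\partial_wI=4(|P|^2-|Q|^2)\ge0 .
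\end{align*}
Also $\partial_u^2I=-I$. So all second derivatives of $\log I$ in $\theta$ are non-positive
where $I>0$. The gradient vanishes at $\theta=0$, hence $\partial_vI\le0$ on $\cR$.
By~\eqref{eq:Iplus} this is the first claim.

The set $\cR$ is relatively open by compactness. Let $(t,\theta)$ be a limit of points of
$\cR$. The monotonicity just proved gives $I(t,\theta')\ge I(t,\theta)\ge0$ for all
$0\le\theta'\le\theta$. So either $I(t,\theta)=0$ or $(t,\theta)\in\cR$.
\end{proof}

Let $\theta\in[0,\pi/2)^V$. A \emph{$(J,\theta)$-decoration} is defined like a decoration of
strength at most $J$, with two changes. Each node has its own finite set of colors, and $a^v$
is a non-zero complex vector with entries in a sector of opening $2\theta_v$. We call
$(G,J,\theta)$ \emph{zero-free} if $Z(G)\ne0$ for all $(J,\theta)$-decorations.

\begin{lemma}\label{lem:sector}
Let $\theta\in\cR(G,J)$, $v\in V$ and $\gamma=\Arg I_v^+(t,\theta)\in[0,\pi/2)$. Given a
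$(J,\theta)$-decoration and a color $x$ with $a^v_x\ne0$, let $z_x$ be the part of $Z(G)$
with $\phi(v)=x$.
\begin{enumerate}
\item[(i)] If $(G,J,\theta)$ is zero-free, then the $z_x$ lie in an open half-plane bounded
by a line through $0$.
\item[(ii)] If $(G,J,\theta')$ is zero-free for all $\theta'\in\cR(G,J)$, then the $z_x$ lie
in a sector of opening $2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying each $a^v_x$ by $b_x$ turns $Z(G)$ into $\sum_xb_xz_x$. Taking $b_x\ge0$ shows
that $0$ is outside the convex hull of the $z_x$, which gives (i). For (ii) it now suffices
to bound the angle between any two of them. Suppose that this angle is $\pi-2\alpha>2\gamma$.
The two numbers then cancel for suitable non-zero $b_x,b_{x'}$ at angle $2\alpha$. We set the
other multipliers to zero and conclude that $(G,J,\theta+\alpha e_v)$ is not zero-free. But
$\alpha+\gamma<\pi/2$, so $\theta+\alpha e_v\in\cR(G,J)$ by~\eqref{eq:Iplus} and
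Lemma~\ref{lem:region}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The main work is the following statement.

\begin{prop}\label{prop:zero-free}
If $\theta\in\cR(G,J)$, then $(G,J,\theta)$ is zero-free.
\end{prop}

We use induction on the number of edges and, for a given number of edges, on the number of
nodes with $\theta_v>0$. Fix a $(J,\theta)$-decoration and discard the colors of weight
zero. Suppose first that every node with $\theta_v>0$ is isolated. Then $Z(G)$ is the product
of a phase, a positive number, and the sums $\sum_xa^v_x$ over these nodes. Each such sum is
non-zero because $2\theta_v<\pi$.

Otherwise choose an edge $e=uw$ with $\theta_u>0$. Let $T=\tanh J_e$, and let $\theta^0$ be
$\theta$ with $\theta_u$ replaced by $0$. The induction hypothesis covers $G$ with the angles
$\theta^0$ and any couplings. It also covers the deletion $G-e$ and the contraction $G/e$
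with any angles. In each case the angles must lie in the corresponding first region.

\subsubsection*{Reduction to two colors}
For complex $\lambda$ define the affine function
\begin{align*}
L(\lambda)=\sum_{\sigma:\,\sigma_u=1}(1+\lambda\sigma_w)\prod_{vv'\in E\setminus\{e\}}(1+t_{vv'}\sigma_v\sigma_{v'})\prod_{v\ne u}e^{i\theta_v\sigma_v}.
\end{align*}
For $\lambda\in[0,1]$ this is $I_u^+$ with $t_e=\lambda$ and angles $\theta^0$. For
$\lambda=i\tan\omega$ with $\omega\in[0,\pi/2)$, it is a positive multiple of $I_u^+$ with
$t_e=0$ and angles $\theta^0+\omega e_w$. We call a value $\lambda$ of either kind
\emph{admissible} if the corresponding parameters lie in $\cR$. By Lemma~\ref{lem:region},
\begin{align}\label{eq:exit}
\begin{gathered}
\Arg L(\lambda)\in[0,\pi/2)\text{ at admissible values, and}\\
L(\lambda)\in i[0,\infty)\text{ where a path first leaves the admissible values.}
\end{gathered}
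\end{align}
The value $T$ is admissible. Put $\gamma=\Arg L(T)$. Since $\theta\in\cR(G,J)$,
identity~\eqref{eq:Iplus} gives $\gamma+\theta_u<\pi/2$.

Write $Z(G)=\sum_xa^u_xZ_x$, where $Z_x$ is the partition function with $u$ colored $x$ and
its weight omitted. By Lemma~\ref{lem:sector}(i) for $\theta^0$, the $Z_x$ lie in an open
half-plane. It suffices to show that the angle between any two of them is at most $2\gamma$.
Indeed, the non-zero numbers $a^u_xZ_x$ then lie in a sector of opening
$2\gamma+2\theta_u<\pi$. Suppose, for a contradiction, that two colors, which we call $+$ and
$-$, satisfy
\begin{align}\label{eq:Phi}
\Phi:=\Arg(Z_+/Z_-)\in(2\gamma,\pi).
\end{align}

As $y$ varies, $A^{uw}_{+,y}/A^{uw}_{-,y}$ varies by a factor of at most
$e^{4J_e}=(\frac{1+T}{1-T})^2$. So we can write
\begin{align*}
A^{uw}_{\pm,y}=c_\pm\,c(y)\,(1\pm Ts(y)),
\end{align*}
where $c_\pm,c(y)>0$, $s(y)\in[-1,1]$ and $\max s=-\min s$. Let $W_\pm(y)$ be the partition
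function of $G-e$ with $u$ colored $\pm$ and $w$ colored $y$, including the weight of $w$ but
not that of $u$. Put
\begin{align*}
F_\pm(\lambda)=\sum_yW_\pm(y)\,c(y)\,(1+\lambda s(y)).
\end{align*}
Then $Z_+=c_+F_+(T)$ and $Z_-=c_-F_-(-T)$.

\subsubsection*{Strengthening the edge}
Let $T'$ be the first zero of $\re L$ in $(T,1]$, or $T'=1$ if there is none. All values in
$[T,T')$ are admissible. We have $L(\lambda)=(1+\lambda)P+(1-\lambda)Q$, where $|Q|\le|P|$
by~\eqref{eq:PQ} for $G-e$, and $P\ne0$ because $L(T)\ne0$. Hence $L(T')\ne0$, and
$\gamma':=\Arg L(T')$ lies in $[0,\pi/2]$.

\begin{lemma}\label{lem:strong}
The numbers $F_\pm(\lambda)$, $\lambda\in[-T',T']$, all lie in one sector of opening
$2\gamma'$.
\end{lemma}

\begin{proof}
Suppose that $\gamma'=\pi/2$ and let $T''\in[T,T')$. Give $u$ the four colors $(x,\xi)$,
where $x\in\{+,-\}$ and $\xi=\pm1$, each with weight one. On $e$ use the entries
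$c(y)(1+\xi T''s(y))$, which form a matrix of strength at most $\artanh T''$. On the other
edges at $u$ use the old row $x$. The value $T''$ is admissible, so the induction hypothesis
for $\theta^0$ and Lemma~\ref{lem:sector}(i) place the four numbers $F_x(\xi T'')$ in a
half-plane. Let $T''\to T'$ and take convex combinations.

Suppose that $\gamma'<\pi/2$. Then $T'=1$, and this value is admissible. Merge $u$ and $w$
into one node with colors $(\pm,y)$, weights $a^w_y$ and angle $\theta_w$. Parallel edges are
merged by multiplying their matrices and adding their couplings. The Ising sums of $G/e$ are,
up to a positive factor, those of $G$ with $t_e=1$. So the angles lie in the first region of
$G/e$, and the argument of $I^+$ at the merged node is $\gamma'$. By the induction hypothesis
and Lemma~\ref{lem:sector}(ii), all $W_\pm(y)$ lie in a sector of opening $2\gamma'$. So do
their non-negative combinations.
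\end{proof}

In particular $\Phi\le2\gamma'$, so~\eqref{eq:Phi} gives
\begin{align*}
\ell:=\gamma'-\gamma\in(0,\pi/2].
\end{align*}

\subsubsection*{Deleting the edge}
For an affine function $F$ and $\zeta\ne-1$, write
\begin{align*}
\widehat F(\zeta)=\zeta F(T')+F(-T')=(\zeta+1)\,F\Big(T'\,\frac{\zeta-1}{\zeta+1}\Big).
\end{align*}
Let $\kappa=(T'+T)/(T'-T)>1$. The points $\zeta=\kappa$ and $\zeta=1/\kappa$ correspond to
$\lambda=T$ and $\lambda=-T$. Let $\psi^*\in(0,\pi]$ be maximal such that
$\sin(\psi+\ell)<\kappa\sin\ell$ for all $\psi\in[0,\psi^*)$.

\begin{lemma}\label{lem:delete}
We have $\psi^*\le2\gamma$, $\psi^*+\ell\le\pi/2$ and $\sin(\psi^*+\ell)=\kappa\sin\ell$. If
$\zeta=re^{i\psi}$ with $r>0$ and $0\le\psi<\psi^*$, then $\widehat F_+(\zeta)$ and
$\widehat F_-(\zeta)$ are non-zero, and the angle between them is less than $2\gamma-\psi$.
Moreover, $F_+$ and $F_-$ have no zero in $[-T',T']$.
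\end{lemma}

\begin{proof}
We begin with the Ising model. Move $\zeta$ from $\kappa$ to $1$ along the real axis, and then
along the arc $e^{i\psi}$, $0\le\psi<\psi^*$. The corresponding $\lambda$ moves from $T$ to
$0$, and then through the values $i\tan\omega$, where
\begin{align*}
\tan\omega=T'\tan(\psi/2).
\end{align*}
Since $e^{-i\gamma}\widehat L(\kappa)$ is real, at every point of the path after the first we
have
\begin{align}\label{eq:below}
\im\big(e^{-i\gamma}(\zeta+1)L(\lambda)\big)
=\im\big(e^{-i\gamma}(\widehat L(\zeta)-\widehat L(\kappa))\big)
=|L(T')|\,\im\big(e^{i\ell}(\zeta-\kappa)\big)<0 .
\end{align}
Both $\gamma$ and $\Arg(\zeta+1)$ lie in $[0,\pi/2)$. So the left-hand side would be
non-negative if $L(\lambda)\in i[0,\infty)$. By~\eqref{eq:exit}, the whole path is admissible.
On the arc $\Arg(\zeta+1)=\psi/2$, and~\eqref{eq:exit} and~\eqref{eq:below} give
\begin{align}\label{eq:deleted-angle}
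0\le\Arg L(i\tan\omega)<\gamma-\psi/2\qquad(0\le\psi<\psi^*).
\end{align}
Hence $\psi^*\le2\gamma<\pi$, and maximality gives $\sin(\psi^*+\ell)=\kappa\sin\ell$. In
particular $\kappa\sin\ell\le1$, so $\psi^*\le\pi/2-\ell$.

Now let $\zeta=re^{i\psi}$. Then $\widehat F_\pm(\zeta)=\sum_yW_\pm(y)c(y)k(s(y))$, where
\begin{align*}
k(s)=(1+T's)\zeta+(1-T's).
\end{align*}
For $s\in[-1,1]$ these numbers are non-zero and fill the segment from $k(-1)$ to $k(1)$. We
have
\begin{align*}
r^{-1}k(1)\overline{k(-1)}=(1-T'^2)(r+r^{-1})+2(1+T'^2)\cos\psi+4iT'\sin\psi .
\end{align*}
The argument of this number is largest at $r=1$, where
$k(\pm1)=(\zeta+1)(1\pm i\tan\omega)$. So for every $r$ the segment lies in a sector of
opening $2\omega$.

Give $u$ the two colors $\pm$ with weight one, and give $w$ the weights $a^w_yc(y)k(s(y))$.
This decorates $G-e$ with angles $\theta^0+\omega e_w$, and we have shown that these angles
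lie in the first region of $G-e$. The parts of the partition function with $u$ colored $\pm$
are $\widehat F_\pm(\zeta)$. The induction hypothesis, Lemma~\ref{lem:sector}
and~\eqref{eq:deleted-angle} give the second assertion. For the last one, use the weights
$a^w_yc(y)(1+\lambda s(y))$ and $\omega=0$. They are not all zero because $\max s=-\min s$.
\end{proof}

\subsubsection*{Completing the induction}
Let $\arg$ be a continuous branch of the argument on the sector of Lemma~\ref{lem:strong}
with its apex removed. Then $\Phi=\arg F_+(T)-\arg F_-(-T)$. Define
\begin{align*}
\ell_1=\arg F_+(T')-\arg F_+(T),\qquad\ell_2=\arg F_-(-T)-\arg F_-(-T').
\end{align*}
Lemma~\ref{lem:strong} gives $\Phi+\ell_1+\ell_2\le2\gamma'$. Hence, by~\eqref{eq:Phi},
\begin{align}\label{eq:ells}
\bar\ell:=(\ell_1+\ell_2)/2<\ell .
\end{align}

The argument of a non-vanishing affine function on a real interval is constant or strictly
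monotone. If $\ell_1\le0$, then $\arg F_+$ is non-increasing, so the angle between $F_+(-T)$
and $F_-(-T)$ is at least $\Phi>2\gamma$. This contradicts Lemma~\ref{lem:delete} with
$\zeta=1/\kappa$. If $\ell_2\le0$, then $\arg F_-$ is non-increasing, and we reach the same
contradiction with $\zeta=\kappa$. Therefore $\ell_1,\ell_2>0$.

Note that $\psi^*+2\bar\ell<\psi^*+2\ell<\pi$. For $0\le\psi\le\psi^*$ we may thus define the
positive numbers
\begin{align*}
r_j(\psi)=\frac{\kappa\sin\ell_j}{\sin(\psi+\ell_j)},\qquad j=1,2 .
\end{align*}
They are chosen so that $e^{i\ell_1}(r_1e^{i\psi}-\kappa)$ and
$e^{-i\ell_2}(r_2e^{-i\psi}-\kappa)$ are real. By the definition of $\ell_1$ and $\ell_2$,
this means that the two ratios
\begin{align}\label{eq:ratios}
\frac{r_1e^{i\psi}F_+(T')+F_+(-T')}{\kappa F_+(T')+F_+(-T')},\qquad
\frac{F_-(T')+r_2e^{-i\psi}F_-(-T')}{F_-(T')+\kappa F_-(-T')}
\end{align}
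are real. Their denominators are positive multiples of $Z_+$ and $Z_-$. Their numerators are
$\widehat F_+(r_1e^{i\psi})$ and $r_2e^{-i\psi}\widehat F_-(r_2^{-1}e^{i\psi})$, which are
non-zero for $\psi<\psi^*$ by Lemma~\ref{lem:delete}. Both ratios equal $1$ at $\psi=0$, so
both are positive on $[0,\psi^*)$.

Next we find $\psi$ with $r_1r_2=1$. We have
\begin{align*}
\frac{\kappa^2}{r_1r_2}=\frac{\sin(\psi+\ell_1)\sin(\psi+\ell_2)}{\sin\ell_1\sin\ell_2}
=1+\frac{\sin\psi\,\sin(\psi+2\bar\ell)}{\sin\ell_1\sin\ell_2}.
\end{align*}
At $\psi=0$ this equals $1<\kappa^2$. Since $\sin\ell_1\sin\ell_2\le\sin^2\bar\ell$, at
$\psi=\psi^*$ it is at least
\begin{align*}
\Big(\frac{\sin(\psi^*+\bar\ell)}{\sin\bar\ell}\Big)^2>\Big(\frac{\sin(\psi^*+\ell)}{\sin\ell}\Big)^2=\kappa^2 .
\end{align*}
Here we used~\eqref{eq:ells} and the fact that $\cos\psi^*+\sin\psi^*\cot x$ decreases
strictly in $x$. So $r_1r_2=1$ for some $\psi\in(0,\psi^*)$. For this $\psi$ put
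$\zeta=r_1e^{i\psi}$. The numerators in~\eqref{eq:ratios} are now $\widehat F_+(\zeta)$ and
$\zeta^{-1}\widehat F_-(\zeta)$. Since $0<\Phi-\psi<\pi$, we obtain
\begin{align*}
\Arg\frac{\widehat F_+(\zeta)}{\widehat F_-(\zeta)}=\Phi-\psi>2\gamma-\psi .
\end{align*}
This contradicts Lemma~\ref{lem:delete} and proves Proposition~\ref{prop:zero-free}.
\qed

\subsubsection*{The bound on the modulus}
For $s\in[0,1]$ let $Y(s)=\E_\mu\exp(is\sum_v\theta_vf_v(\phi(v)))$. By
Proposition~\ref{prop:zero-free}, $Y(s)\ne0$. Let $z_{v,x}$ be the part of $Y(s)$ with
$\phi(v)=x$. Then
\begin{align*}
\frac{d}{ds}\log|Y(s)|=-\sum_v\theta_v\im\frac{\sum_xf_v(x)z_{v,x}}{\sum_xz_{v,x}} .
\end{align*}
By Lemma~\ref{lem:sector}(ii), for each $v$ the $z_{v,x}$ lie in a sector of opening
$2\gamma_v$, where $\gamma_v=\Arg I_v^+(t,s\theta)$. For fixed $z_{v,x}$, the imaginary part
above is linear in $f_v$, so it is largest for some $f_v$ with values $\pm1$. The quotient is
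then $\pm1$, or it equals $(\zeta-1)/(\zeta+1)$ for some $\zeta=re^{i\alpha}$ with $r>0$ and
$|\alpha|\le2\gamma_v$. In the second case
\begin{align*}
\im\frac{\zeta-1}{\zeta+1}=\frac{2\sin\alpha}{r+r^{-1}+2\cos\alpha}\le\tan\frac{|\alpha|}2\le\tan\gamma_v .
\end{align*}
By~\eqref{eq:Iplus}, $\frac{d}{ds}\log\Psi_{G,J}(s\theta)=-\sum_v\theta_v\tan\gamma_v$.
Integrating over $s$ gives~\eqref{eq:main}. The last assertion of the theorem follows by
absorbing $\re h_{v,x}$ into the node weights. This completes the proof of
Theorem~\ref{thm:main}.
\qed

\medskip
At first order in $\theta$ the comparison becomes a statement about real influences. For the
ferromagnetic Ising model with fields, it is the boundary influence inequality of~\cite{DSS}.

\begin{coro}\label{cor:influence}
Consider a decoration of strength at most $J$, a non-empty set $\Lambda\subset V$ and a node
$v\notin\Lambda$. The laws of $\phi(v)$ under any two colorings $\tau_1,\tau_2$ of $\Lambda$
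are at total variation distance at most
$m=\langle\sigma_v\mid\sigma_\Lambda\equiv1\rangle_J$.
\end{coro}

\begin{proof}
Merge $\Lambda$ into one node with the two colors $\tau_1,\tau_2$, and take
$\theta=\epsilon e_v$. For $f:[K]\to[-1,1]$, Proposition~\ref{prop:zero-free} and
Lemma~\ref{lem:sector}(ii) bound the angle between the two numbers
$\E_\mu[e^{i\epsilon f(\phi(v))}\mid\tau_j]$ by $2\arctan(m\tan\epsilon)$. Letting
$\epsilon\to0$ shows that the two conditional means of $f$ differ by at most $2m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:equiv}}\label{sec:proof-equiv}

We use the following facts about the Ising ferromagnet. With non-negative fields, spin
correlations increase with the couplings and the fields (Griffiths; see~\cite{FV}). The
function $\langle\sigma_v\rangle_{\beta,h}$ is concave in $h\ge0$~\cite{GHS}. At zero field, a
four-spin correlation is at most the sum of its three pairings~\cite{Leb}. Finally,
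\cite[Theorem 1.1]{DSS} states that for fields $g:V\to[-\infty,\infty]$ and
$h:V\to[0,\infty)$,
\begin{align}\label{eq:DSS}
\langle\sigma_v\rangle_{J,g+h}-\langle\sigma_v\rangle_{J,g-h}\le2\langle\sigma_v\rangle_{J,h}.
\end{align}
We also use the Edwards--Sokal coupling~\cite{Gri}, in which each edge with equal spins at its
ends is opened independently with probability $1-e^{-2\beta}$. At zero field the open edges
follow the random-cluster measure. Under this measure, the conditional probability that an
edge is open increases with the states of the edges conditioned on.

The first half of the next proof adapts the exploration argument of Vanneuville~\cite{Van}
for Bernoulli percolation. The second half is an induction on ratios in the manner of
Dobrushin~\cite{Dob}.

\begin{lemma}\label{lem:gap}
Let $0<\beta<\beta'$, $p=1-e^{-2\beta}$, $p'=1-e^{-2\beta'}$ and $h>0$. Suppose that
$m=\max_v\langle\sigma_v\rangle_{\beta',h}$ satisfies $p\le(1-2m)p'$. Then
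$\theta^*(G,\beta)\ge h\sqrt{1-e^{-h}}$.
\end{lemma}

\begin{proof}
Fix a node $o$, and let $C$ be its open cluster at $(\beta,0)$. We first show that
\begin{align}\label{eq:tail}
\E\,e^{2h|C|}\le3 .
\end{align}
Let $C'$ be the cluster of $o$ at $(\beta',h)$, conditioned on $\sigma_o=-1$. Reversing the
spins of $C'$ is a bijection onto the configurations with $\sigma_o=1$, and it multiplies the
weight by $e^{2h|C'|}$. Hence $\E\,e^{2h|C'|}\le(1+m)/(1-m)\le3$.

Explore $C'$ one edge at a time. Let $S$ be the set of nodes reached so far, let $D$ be the
set of examined edges, and let the next edge join $S$ to $w\notin S$. Given the past, the
spins follow the Ising model on $G-D$ with $S$ fixed to $-1$. Let $q(b,g)$ be the probability
that $\sigma_w=-1$ in this model with coupling $b$ and field $g$. By~\eqref{eq:DSS} on $G-D$,
with the fields $h/2\pm h/2$ off $S$, and by Griffiths' inequalities,
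\begin{align*}
q(\beta',h)\ge q(\beta',0)-m,\qquad q(\beta',0)\ge q(\beta,0)\ge1/2 .
\end{align*}
So the next edge is open with probability
$p'q(\beta',h)\ge(1-2m)p'q(\beta,0)\ge p\,q(\beta,0)$. The last quantity is the conditional
probability that this edge is open in the random-cluster measure at $\beta$, given the same
states on $D$. By monotonicity it also bounds this probability given any smaller states. We
can therefore couple the two models so that each examined edge which is closed in the
exploration of $C'$ is also closed at $(\beta,0)$. Then $C\subset C'$, which
proves~\eqref{eq:tail}. By Griffiths' inequalities, \eqref{eq:tail} holds in every induced
subgraph as well.

Let $s_0=h\sqrt{1-e^{-h}}$ and $0\le s<\min(s_0,\theta^*(G,\beta))$. Write
$\Psi_U=\Psi_{G[U],\beta}(s\one)$, with $\Psi_\emptyset=1$. The Ising model on a subgraph is
a decoration of strength at most $\beta$ of the larger graph. So Theorem~\ref{thm:main} gives
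first $\theta^*(G[U],\beta)\ge\theta^*(G,\beta)$, and then $0<\Psi_U\le\Psi_{U'}$ for
$U'\subset U$. We show by induction on $|U|$ that $\Psi_U\ge e^{-h}\Psi_{U\setminus\{o\}}$ for
$o\in U$. Conditioning on the cluster $C$ of $o$ in $G[U]$ gives
\begin{align*}
\frac{\Psi_U}{\Psi_{U\setminus\{o\}}}=\E\big[X\cos(s|C|)\big],\qquad
X=\frac{\Psi_{U\setminus C}}{\Psi_{U\setminus\{o\}}} .
\end{align*}
Here $1\le X\le e^{h|C|}$ by the induction hypothesis. Using $x^2\le4e^{x-2}$ for $x\ge0$
and~\eqref{eq:tail}, we get
\begin{align*}
\E\big[X\cos(s|C|)\big]\ge1-\frac{s^2}2\,\E\big[|C|^2e^{h|C|}\big]\ge1-\frac{s^2}{h^2}\ge e^{-h}.
\end{align*}
Thus $\Psi_V\ge e^{-h|V|}$ for all such $s$. By continuity, $\theta^*(G,\beta)\ge s_0$.
\end{proof}

By the lemma, (a) holds as soon as there is $\beta'>\beta$ with
\begin{align}\label{eq:small-m}
\lim_{h\downarrow0}\ \sup_{G\in\cF}\ \max_v\ \langle\sigma_v\rangle_{\beta',h}=0 .
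\end{align}

\subsubsection*{The equivalence of (a), (b) and (c)}
Corollary~\ref{cor:edges}(iii) shows that (a) implies (b).

Assume (b), and let $\Omega$ be the open $r$-neighborhood of $[0,1]$. Take a normalized
member of $\cF_\beta$, a node $v$ and a color $x$ with $0<\mu(\phi(v)=x)<1$. Split
$Z(G(z))=Z_{=}(z)+Z_{\ne}(z)$ according to whether $\phi(v)=x$. The weights at $v$ are
arbitrary, so no non-trivial non-negative combination of the two parts vanishes on $\Omega$.
Hence the principal logarithm
\begin{align}\label{eq:g}
g(z)=\log\big(Z_{=}(z)/Z_{\ne}(z)\big)
\end{align}
is analytic on $\Omega$ and satisfies $|\im g|<\pi$. In particular $|g'(1)|\le4/r$.

Apply this with $x$ the spin $+1$ to the normalized Ising model, which has edge weights
$e^{\beta(1+\sigma_u)(1+\sigma_w)}$ and node weights $e^{-\beta\deg(u)\sigma_u}$. At $z=1$,
the logarithmic derivative of an interpolated edge weight is
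$(1-e^{-4\beta})(1+\sigma_u)(1+\sigma_w)/4$. Therefore
\begin{align*}
g'(1)=\frac{1-e^{-4\beta}}2\sum_u\deg(u)\langle\sigma_u\sigma_v\rangle_\beta ,
\end{align*}
and (c) follows.

Assume (c). The bound on four-spin correlations gives
$\frac{d}{db}\sum_u\langle\sigma_u\sigma_v\rangle_b\le\Delta\chi(G,b)^2$. So $\chi(G,\beta')$
is bounded on $\cF$ for some $\beta'>\beta$. By concavity,
$\langle\sigma_v\rangle_{\beta',h}\le h\chi(G,\beta')$. This gives~\eqref{eq:small-m}, and
hence (a).

\subsubsection*{The equivalence of (a) and (d)}
Assume (d), and let $\rho^*_R$ be the supremum of $\rho_R$ over $\cF_{\beta'}$. Fixing the
spins at distance $R$ from $v$ to $+1$ can only increase
$\langle\sigma_v\rangle_{\beta',h}$. The resulting expectation is at most $\rho_R^*$ at
$h=0$, and its derivative in $h$ is at most the number of nodes within distance $R$ of $v$.
So $\langle\sigma_v\rangle_{\beta',h}\le\rho^*_R+h(\Delta+1)^R$. This
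gives~\eqref{eq:small-m}, and hence (a).

Assume (a). By Corollary~\ref{cor:edges}(i), condition (a) holds at some $\beta'>\beta$, and
so does (b). It remains to deduce exponential SSM for $\cF_{\beta'}$ from (b) at $\beta'$.
This is the direction treated in~\cite{Gam,Reg}, and we give the short argument for our
class. We may assume that the decoration is normalized.

Let $\tau_1,\tau_2$ color a set of nodes at distance at least $R\ge1$ from $v$, and let
$g_1,g_2$ be the corresponding functions~\eqref{eq:g}. Expand each of the products
$Z^{\tau_1}_{=}Z^{\tau_2}_{\ne}$ and $Z^{\tau_1}_{\ne}Z^{\tau_2}_{=}$ in powers of $z$. A term
is given by two colorings and two edge sets $E_1,E_2$, and has degree $|E_1|+|E_2|$. If the
degree is less than $R$, then the component of $v$ in $E_1\cup E_2$ avoids the nodes colored
by $\tau_1,\tau_2$. Exchanging the two colorings and the two edge sets on this component
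matches such terms of the two products. Hence $g_1-g_2$ vanishes to order at least $R$ at
$0$.

The function $\tanh((g_1-g_2)/8)$ maps $\Omega$ into the unit disc. Map $\Omega$ conformally
onto the unit disc with $0$ fixed, and let $c<1$ be the modulus of the image of $1$. The
Schwarz lemma gives
\begin{align*}
|g_1(1)-g_2(1)|\le\epsilon_R:=8\artanh(c^R).
\end{align*}
Since $-\log\mu(\phi(v)=x\mid\tau_j)=\log(1+e^{-g_j(1)})$, these two numbers differ by a
factor of at most $e^{\epsilon_R}$. Conditional probabilities equal to $0$ or $1$ are
determined by $a^v$ and do not depend on $\tau_j$. The class is closed under prescribing
colors, so by the chain rule the numbers $-\log\mu(\phi|_S=\eta\mid\tau_j)$, $j=1,2$, also
differ by a factor of at most $e^{\epsilon_R}$ when $\tau_1,\tau_2$ color $\partial B(S,R)$.
The function $y\mapsto\exp(-e^y)$ is $1$-Lipschitz, so $\rho_R(G)\le\epsilon_R$. This proves
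(d), together with the last assertion of the theorem.
\qed

\end{document}
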